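\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tnu}{\tilde{\nu}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Exact regret bounds for $\alpha$-consistent and Hannan consistent policies in the stochastic multi-armed bandit problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Salomon, Audibert and El Alaoui proved that a bandit policy whose regret has exponent at most $\alpha$ in every environment must pay a fraction $1-\alpha$ of the logarithmic bound of Burnetas and Katehakis. We strengthen this inequality into a necessary and sufficient condition. Given countably many regret rates, each prescribed on a closed set of environments, we determine when one policy achieves all of them, leading constants included. The result holds under a regularity condition that is automatic if all rates are at least logarithmic, or if all divergences are finite. It follows that the bound for $\alpha$-consistent policies is exact in every environment, and we describe the sets of environments on which a single policy attains it. We also obtain the exact bound when $\alpha$ depends on the environment, and for Hannan consistent policies whose regret is arbitrarily close to linear.
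\end{abstract}

\section{Introduction and notations}

An agent who faces a multi-armed bandit keeps trying arms that look inferior, because one of them might turn out to be the best. How much of this exploration is needed depends on the loss that the agent accepts when appearances are misleading. The classical theory requires this loss to be subpolynomial. We are interested in what the agent can gain by accepting more.

Let $\cP$ be the set of probability measures on $[0,1]$. The problem is given by:
\begin{itemize}
\item a number of arms $K\ge2$,
\item a known model $\Theta=\Theta_1\times\dots\times\Theta_K\subset\cP^K$,
\item an unknown environment $\theta=(\nu_1,\dots,\nu_K)\in\Theta$.
\end{itemize}
At round $t$, a policy selects an arm $I_t$ from past observations, possibly at random. It does not know the horizon. The $u$-th pull of arm $k$ returns $X_{k,u}\sim\nu_k$, and these variables are independent. We write $T_k(n)$ for the number of pulls of arm $k$ in the first $n$ rounds, $\mu_k$ for the mean of $\nu_k$, $\mu^*=\max_k\mu_k$, $\Delta_k=\mu^*-\mu_k$, and $J(\theta)=\{k:\Delta_k=0\}$. The expected regret is
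$$\E_\theta R_n=\sum_{k}\Delta_k\,\E_\theta[T_k(n)].$$
Quantities attached to another environment $\tth$ carry a tilde. For $k\notin J(\theta)$, set
$$D_k(\theta)=\inf\{\KL(\nu_k,\tnu_k):\tnu_k\in\Theta_k,\ \tmu_k>\mu^*\},\qquad\text{and let}\quad C(\theta)=\sum_{k\notin J(\theta)}\frac{\Delta_k}{D_k(\theta)},$$
where $\inf\emptyset=\infty$ and $1/\infty=0$. Pinsker's inequality gives $D_k(\theta)\ge2\Delta_k^2$, so $C(\theta)$ is finite.

\medskip
A policy is \emph{$\alpha$-consistent} if $\E_\theta R_n=o(n^q)$ for all $q>\alpha$ and all $\theta\in\Theta$. \citet[Theorem 8]{SAE} introduced this notion, and proved that such a policy satisfies
\begin{equation}\label{eq:SAE}
\liminf_{n\to\infty}\frac{\E_\theta[T_k(n)]}{\log n}\ge\frac{1-\alpha}{D_k(\theta)}\qquad(k\notin J(\theta)),
\end{equation}
as well as the corresponding bound in probability. The case $\alpha=0$, that of consistent policies, is due to \citet{LR} and \citet{BK}. \citet{SAE} matched \eqref{eq:SAE} up to a multiplicative constant in environments made of Dirac measures. They also showed that there is no optimal $\alpha$-consistent policy when $\alpha>0.2$, and that no logarithmic bound holds for Hannan consistent policies, whose regret is only required to be $o(n)$.

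The case $\alpha=0$ is now well understood. For $\Theta=\cP^K$ the bound is attained, and the order of the next term is known \citep{HT,GMS,GHMS}. \citet{Ram} characterizes the product models in which one policy attains it everywhere. Structured models were treated by \citet{ATA}, \citet{GL} and \citet{DM}. The last authors observe that their policy is within a factor $1/(1-\alpha)$ of any policy with regret $O(n^\alpha)$. In other directions, \citet{Lat} determines, up to constant factors, the worst-case price of favouring an arm, and \citet{LM} study the structured models that allow bounded regret. \citet{CK} obtain arbitrarily slow regret in the almost sure sense, and \citet{FG} give a sharp trade-off between logarithmic expected regret and the tail of the regret. To our knowledge, the exact trade-off between expected regrets of different orders in different environments has not been determined.

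\medskip
Our main result, Theorem~\ref{th:main}, determines it. We prescribe regret rates on sets of environments. The rates may be logarithmic, polynomial, arbitrarily slow or nearly linear, and different orders may be mixed. The usual change of measure gives a necessary condition, which is checked one environment at a time. We prove that, under a condition on infinite divergences, it is also sufficient, with no loss in the constants. For $\Theta=\cP^K$ and $\alpha\in(0,1)$, this has the following consequences.
\begin{itemize}
\item The constant in \eqref{eq:SAE} is exact. One $\alpha$-consistent policy turns \eqref{eq:SAE} into an equality for all environments and all suboptimal arms (Theorem~\ref{th:hannan}).
\item The lower limit cannot be a true limit equal to $(1-\alpha)/D_k$ everywhere, and we find the sets on which it can (Theorem~\ref{th:sets}). For example, a $\frac12$-consistent policy can have half the Burnetas--Katehakis regret in all environments whose positive gaps are at least $g$ if and only if $g\ge\frac14$ (Proposition~\ref{prop:gap}).
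\item If the exponent $\alpha$ depends on the environment, the exact bound is the value of a linear program (Theorem~\ref{th:profile}).
\item If the regret is only required to be $O(r(n))$, the exact bound is $\log(n/r(n))/D_k(\theta)$ (Theorem~\ref{th:hannan}).
\end{itemize}
The necessary conditions come from an inequality of \citet{GMS}; the contribution is their sufficiency. Our policies are randomized and are obtained by compactness arguments. They show what is possible asymptotically, and are not designed for practical use.

\medskip
Section~\ref{sec:monitor} builds policies that meet finitely many requirements up to a factor close to one. Section~\ref{sec:select} combines them and proves the main theorem. Section~\ref{sec:alpha} deals with $\alpha$-consistency, and Section~\ref{sec:hannan} with Hannan consistency.

We write $\nu(f)=\int f\,d\nu$, $\delta_x$ for a Dirac measure and $Ber(p)$ for a Bernoulli law. The set $\cP^K$ carries the topology of weak convergence. It is compact, and is metrized by
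$$\dist(\theta,\tth)=\sum_{k=1}^K\sum_{p\ge1}2^{-p}\,|\nu_k(x^p)-\tnu_k(x^p)|.$$
An $F_\sigma$ set is a countable union of closed sets. We assume that each $\Theta_k$ is $F_\sigma$. This holds for $\cP$, for the Bernoulli laws, for the two-point laws and for the finitely supported laws.

\section{Bounds on the expected regret of monitored policies}\label{sec:monitor}

We first say what it means to prescribe the regret.

\begin{defi}
A \emph{rate} is a positive nondecreasing sequence $r$ with $r(n)\to\infty$ and $r(n)=o(n)$. A \emph{specification} is a finite or countable family of pairs $(F_i,r_i)$, where $F_i$ is an $F_\sigma$ subset of $\cP^K$ and $r_i$ is a rate. A policy \emph{meets} the specification if
$$\forall i,\ \forall\theta\in F_i,\qquad\limsup_{n\to\infty}\frac{\E_\theta R_n}{r_i(n)}\le1.$$
\end{defi}

Only large values of $n$ matter, so a sequence that eventually coincides with a rate is identified with that rate. We put $h_i(n)=\log(n/r_i(n))$. This sequence tends to infinity, and is eventually at most $\log n$.

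The environments that a policy must rule out before it settles on the best arms of $\theta$ are those of
$$\Alt(\theta)=\{\tth\in\cP^K:\ \tnu_k=\nu_k\text{ for all }k\in J(\theta),\ \ \tmu^*>\mu^*\}.$$
Let $\Alt_0(\theta)$ be the set of $\tth\in\Alt(\theta)$ such that $\KL(\nu_k,\tnu_k)<\infty$ for all $k$.

\begin{defi}\label{def:feas}
A specification is \emph{feasible} if, for each $\theta\in\bigcup_iF_i$, there are nonnegative nondecreasing sequences $N_k$, $k\notin J(\theta)$, such that
\begin{align}
\limsup_{n\to\infty}\frac1{r_i(n)}\sum_{k\notin J(\theta)}\Delta_kN_k(n)&\le1&&\text{whenever }\theta\in F_i,\label{eq:cost}\\
\liminf_{n\to\infty}\frac1{h_j(n)}\sum_{k\notin J(\theta)}\KL(\nu_k,\tnu_k)N_k(n)&\ge1&&\text{whenever }\tth\in F_j\cap\Alt_0(\theta).\label{eq:info}
\end{align}
It is \emph{regular} if $h_j(n)=O(r_i(n))$ whenever there are $\theta\in F_i$ and $\tth\in F_j$ with $\tth\in\Alt(\theta)\setminus\Alt_0(\theta)$.
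\end{defi}

The sequences $N_k$ may depend on $\theta$ in an arbitrary way, and the best arm need not be unique. Regularity holds if $\log n=O(r_i(n))$ for every $i$. It also holds if all divergences between the environments involved are finite, as for Bernoulli laws with parameters in $(0,1)$.

In the rest of this section, we fix a feasible and regular specification $(F_i,r_i)_{i\ge1}$ whose sets are closed, and an integer $m\ge1$. Let $Z_m$ be the closed set of environments whose gaps all lie in $\{0\}\cup[1/m,1]$. Put $G_j=F_j\cap Z_m$ and $G=G_1\cup\dots\cup G_m$. These sets are compact.

The policy will guess the environment and then test its guess, as do those of \citet{ATA}, \citet{GL} and \citet{DM}. Two difficulties are specific to our setting. The cost of a wrong guess must fit within the rate of the true environment, which may be of a much smaller order than that of the guessed one. Moreover, we cannot fall back on an upper confidence bound policy, since logarithmic regret may already be too large. The following lemma deals with both points. A \emph{trial} is a policy equipped with a stopping rule. We denote by $L_n$ the sum of the gaps of the arms that it pulls in its first $n$ rounds, or until it stops if this happens earlier.

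\begin{lemm}\label{lem:trial}
Let $\theta\in G$ and $\eps\in(0,1)$. There are a trial, an open neighbourhood $V$ of $\theta$ in $\cP^K$ and a constant $B$ such that:
\begin{itemize}
\item[(a)] in every $\tth\in V$, the trial runs forever with probability at least $1-\eps$;
\item[(b)] for all $j\le m$, $\tth\in G_j$ and $n\ge1$, we have $\E_{\tth}L_n\le(1+\eps)^5r_j(n)+B$.
\end{itemize}
\end{lemm}

Note that (b) covers all of $G_j$, and not only the environments near $\theta$.

\begin{proof}
The constants below do not depend on $\tth$ or on $n$. Write $J=J(\theta)$, and let $\rho$ be the minimum of the rates $r_i$ such that $i\le m$ and $\theta\in F_i$. Take the sequences $N_k$ attached to $\theta$ by Definition~\ref{def:feas}, and set
$$M_k(t)=\big\lceil(1+\eps)^2N_k(t)+\eps\rho(t)/K\big\rceil\qquad(k\notin J).$$
These sequences are nondecreasing and tend to infinity. By \eqref{eq:cost}, there is $B_0$ such that
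\begin{equation}\label{eq:M}
\forall t\ge1,\qquad\sum_{k\notin J}\Delta_kM_k(t)\le(1+\eps)^4\rho(t)+B_0.
\end{equation}
Hence each $M_k$ lies between two positive multiples of $\rho$. So there are $A\ge1$ and $t_0$ such that $M_k\le AM_\ell$ for all $k,\ell\notin J$, and $\sum_{k\notin J}M_k(t)\le t/2$ for all $t\ge t_0$.

\medskip\noindent\emph{Step 1: finitely many tests.}
We use the Donsker--Varadhan formula \citep[Lemma 1.4.3]{DE}: for $\nu,\nu'\in\cP$,
$$\KL(\nu,\nu')=\sup\{\nu(f)-\log\nu'(e^f):\ f\text{ continuous on }[0,1]\}.$$
Let $j\le m$ and $\theta'=(\nu'_1,\dots,\nu'_K)\in G_j\cap\Alt(\theta)$. We claim that there are a set $Q$ of arms outside $J$ and numbers $0<d_k<\KL(\nu_k,\nu'_k)$, $k\in Q$, such that
\begin{equation}\label{eq:evidence}
\sum_{k\in Q}M_k(t)\,d_k\ge(1+\eps)h_j(t)\qquad\text{for all large }t.
\end{equation}
If $\theta'\in\Alt_0(\theta)$, take $Q=\{k:\nu'_k\ne\nu_k\}$ and $d_k=\KL(\nu_k,\nu'_k)/\sqrt{1+\eps}$, and apply \eqref{eq:info}. Otherwise, let $Q$ consist of one arm with infinite divergence. Regularity gives $h_j=O(\rho)$, so any large enough $d_k$ will do.

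For $k\in Q$, we take a continuous function that makes the expression in the Donsker--Varadhan formula exceed $d_k$. Adding a suitable constant to it, we obtain $f_k$ with
$$\nu_k(f_k)>d_k\qquad\text{and}\qquad\nu'_k(e^{f_k})<1.$$
We call $(Q,(f_k),(d_k))$ a \emph{test of index $j$}. Its \emph{domain} is the open set
$$\{\tth:\tnu_k(e^{f_k})<1\text{ for all }k\in Q\},$$
which contains $\theta'$. The set $G_j\cap\Alt(\theta)$ is compact, because within $Z_m$ the condition $\tmu^*>\mu^*$ in the definition of $\Alt(\theta)$ can be replaced by $\tmu^*\ge\mu^*+1/m$. For each $j\le m$, we retain finitely many tests of index $j$ whose domains cover this set. Let $U_j$ be the union of their domains.

\medskip\noindent\emph{Step 2: a tolerance.}
Let $\Phi$ be a finite set of continuous functions containing those of the retained tests, and let $\eta>0$. Write $\|\nu-\nu'\|=\max_{f\in\Phi}|\nu(f)-\nu'(f)|$. We say that arm $k$ is \emph{close} in $\tth$ if $\|\tnu_k-\nu_k\|\le2\eta$. By including enough monomials in $\Phi$ and taking $\eta$ small, we ensure the following properties for all $j\le m$.
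\begin{itemize}
\item[(P1)] In every retained test, $\nu_k(f_k)-\eta\ge d_k$ for all $k\in Q$.
\item[(P2)] If $\tth\in G_j$ and all arms are close, then $\theta\in F_j$ and $\tilde\Delta_k\le(1+\eps)\Delta_k$ for all $k$.
\item[(P3)] If $\tth\in G_j$, all arms of $J$ are close, and one of them is suboptimal in $\tth$, then $\tth\in U_j$.
\end{itemize}
Property (P1) is clear. For (P2), recall that $F_j$ is closed, that the gaps are continuous, and that a gap smaller than $1/m$ is zero in $Z_m$. For (P3), consider the compact set
$$\{\tth\in G_j\setminus U_j:\ \max_{k\in J}\tilde\Delta_k\ge1/m\}.$$
A point of this set that agreed with $\theta$ on $J$ would lie in $G_j\cap\Alt(\theta)\subset U_j$, which is impossible. So the projection of this set on the coordinates of $J$ is a compact set that avoids $(\nu_k)_{k\in J}$, and it also avoids a neighbourhood of that point.

\medskip\noindent\emph{Step 3: the trial.}
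The arms are pulled according to a deterministic schedule. At round $t$, an arm $k\notin J$ is \emph{late} if $T_k(t-1)<M_k(t)$. If there are late arms, we pull the least pulled of them. Otherwise, we pull the least pulled arm of $J$. Ties are broken by index. The schedule satisfies
\begin{align}
T_k(t)&\le M_k(t)&&(k\notin J),\label{eq:s1}\\
T_k(t)&\le A\,T_\ell(t)+1&&(k,\ell\notin J),\label{eq:s2}\\
T_\ell(t)&\ge t/(2K)-1&&(\ell\in J,\ t\ge t_0).\label{eq:s3}
\end{align}
Indeed, \eqref{eq:s1} holds because $M_k$ is a nondecreasing sequence of integers. It implies \eqref{eq:s3}, since the counts within $J$ differ by at most one. For \eqref{eq:s2}, suppose that $k$ is pulled at round $t$. If $\ell$ is late, then $T_k(t-1)\le T_\ell(t-1)$. If it is not, then $T_k(t-1)<M_k(t)\le AM_\ell(t)\le A\,T_\ell(t-1)$.

The rewards are used only to decide when to stop. Let $\hat\nu_{k,u}$ be the empirical law of $X_{k,1},\dots,X_{k,u}$. By Hoeffding's inequality, there is $b>0$ such that, for all $\tth$, $k$ and $u$,
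\begin{equation}\label{eq:hoeff}
\Pro_{\tth}\big(\|\hat\nu_{k,u}-\tnu_k\|>\eta/2\big)\le2|\Phi|e^{-bu}.
\end{equation}
Choose an integer $s\ge1$ with $2K|\Phi|\sum_{u\ge s}e^{-bu}\le\eps$, and define
$$\tau_k=\inf\{u\ge s:\|\hat\nu_{k,u}-\nu_k\|>\eta\}.$$
The trial stops as soon as some arm $k$ has been pulled $\tau_k$ times.

By \eqref{eq:hoeff} and a union bound, (a) holds with $V=\{\tth:\max_k\|\tnu_k-\nu_k\|<\eta/2\}$. Moreover, if arm $\ell$ is not close in $\tth$, then $\Pro_{\tth}(\tau_\ell>u)\le2|\Phi|e^{-bu}$ for $u\ge s$, so that
\begin{equation}\label{eq:tau}
\E_{\tth}[\tau_\ell]\le s+1.
\end{equation}

\medskip\noindent\emph{Step 4: the regret.}
Let $j\le m$ and $\tth\in G_j$. There are three cases.

First, suppose that all arms are close. Then (P2) gives $\rho\le r_j$. Together with \eqref{eq:M} and \eqref{eq:s1}, it also gives $L_n\le(1+\eps)^5r_j(n)+2B_0$.

Second, suppose that some $\ell\in J$ is not close. By \eqref{eq:s3}, the trial lasts at most $t_0+2K(\tau_\ell+1)$ rounds. So $\E_{\tth}L_n\le t_0+2K(s+2)$ by \eqref{eq:tau}.

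Third, suppose that all arms of $J$ are close, and that some $\ell\notin J$ is not. By \eqref{eq:s2} and \eqref{eq:tau}, the expected number of pulls outside $J$ is at most $K(A(s+1)+1)$. If all arms of $J$ are optimal in $\tth$, there is no other cost. If not, (P3) shows that $\tth$ lies in the domain of a retained test $(Q,(f_k),(d_k))$ of index $j$.

Define $\gamma>0$ by $(1+1/\eps)\gamma^\eps=1$. Choose $t_1$, common to all retained tests, such that for $t\ge t_1$ inequality \eqref{eq:evidence} holds, $r_j(t)\le\gamma t$, and $M_k(t)\ge s$ for all $k\notin J$. Suppose that the trial is still running at a round $t\ge t_1$, and pulls an arm of $J$. No arm is late, so $s\le M_k(t)\le T_k(t-1)<\tau_k$ for all $k\in Q$. By (P1), this implies
$$\sum_{k\in Q}\sum_{u=1}^{M_k(t)}f_k(X_{k,u})\ge\sum_{k\in Q}M_k(t)\,d_k\ge(1+\eps)h_j(t).$$
The numbers $M_k(t)$ are deterministic and $\tnu_k(e^{f_k})<1$. Hence the exponential of the left-hand side has expectation at most one under $\Pro_{\tth}$. By Markov's inequality, the displayed event has probability at most $(r_j(t)/t)^{1+\eps}$. The expected number of pulls in $J$ up to round $n$ is therefore at most
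\begin{align*}
t_1+\sum_{t=t_1}^n\Big(\frac{r_j(t)}t\Big)^{1+\eps}
&\le t_1+\int_0^\infty\min\Big(\gamma,\frac{r_j(n)}t\Big)^{1+\eps}dt\\
&=t_1+\Big(1+\frac1\eps\Big)\gamma^\eps r_j(n)=t_1+r_j(n).
\end{align*}
This proves (b) in all cases.
\end{proof}

We now let the observations choose the trial, and start again each time a trial stops.

\begin{prop}\label{prop:level}
There are a policy $\pi_m$ and a constant $B_m\ge0$ such that
$$\forall j\le m,\ \forall\theta\in F_j\cap Z_m,\ \forall n\ge1,\qquad\E_\theta R_n\le\Big(1+\frac1m\Big)r_j(n)+B_m.$$
\end{prop}

\begin{proof}
We may assume that $G$ is nonempty. Take $\eps\in(0,\frac12)$ with $(1+\eps)^5/(1-2\eps)\le1+1/m$. Cover $G$ by finitely many neighbourhoods $V_1,\dots,V_p$ given by Lemma~\ref{lem:trial}, and let $B$ be the largest of the corresponding constants. Let $\psi_v(\theta)$ be the minimum of $1$ and of the distance from $\theta$ to the complement of $V_v$. These functions are $1$-Lipschitz. By compactness, there is $\xi>0$ such that $\max_v\psi_v\ge2\xi$ on $G$.

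The policy proceeds by episodes, each of which ignores the previous ones. An episode pulls each arm $s'$ times, and forms the vector $\hat\theta$ of empirical laws. It selects the first $v$ that maximizes $\psi_v(\hat\theta)$. It then runs trial $v$ on new rewards, and ends if this trial stops.

We have $\E_\theta\,\dist(\hat\theta,\theta)\le K/\sqrt{s'}$. So we can fix $s'$ such that $\Pro_\theta(\dist(\hat\theta,\theta)\ge\xi)\le\eps$ for all $\theta$. If $\theta\in G$ and $\dist(\hat\theta,\theta)<\xi$, the selected index satisfies $\psi_v(\hat\theta)>\xi$. Then $\psi_v(\theta)>0$, that is, $\theta\in V_v$. By Lemma~\ref{lem:trial}(a), an episode thus ends with conditional probability at most $2\eps$. The expected number of episodes is at most $1/(1-2\eps)$.

Let $\theta\in G_j$. An episode contributes to the regret at time $n$ only through its own first $n$ rounds. By Lemma~\ref{lem:trial}(b), whichever trial is selected, the conditional expectation of this contribution given the previous episodes is at most $Ks'+(1+\eps)^5r_j(n)+B$. Summing over the episodes gives the result.
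\end{proof}

\section{Selectivity}\label{sec:select}

The problem of selectivity, raised by \citet{SAE}, is whether one policy can combine the performances that several policies achieve in different environments. They gave an example where this is impossible. We give a criterion for combining regret guarantees. Its necessity rests on a known change-of-measure inequality.

\begin{lemm}\label{lem:change}
Fix a policy, an environment $\theta$ and $\tth\in\Alt_0(\theta)$. With $p_n=\frac1n\sum_{k\in J(\theta)}\E_\theta[T_k(n)]$, we have
$$\sum_{k\notin J(\theta)}\KL(\nu_k,\tnu_k)\,\E_\theta[T_k(n)]\ge p_n\log\frac{n(\tmu^*-\mu^*)}{1+\E_{\tth}R_n}-\log2.$$
\end{lemm}

\begin{proof}
For any $[0,1]$-valued function $Y$ of the first $n$ rounds, \citet[Inequality (6)]{GMS} show that
$$\sum_k\KL(\nu_k,\tnu_k)\,\E_\theta[T_k(n)]\ge\KL\big(Ber(\E_\theta Y),Ber(\E_{\tth}Y)\big).$$
Take $Y=\frac1n\sum_{k\in J(\theta)}T_k(n)$. Then $\E_\theta Y=p_n$ and $n(\tmu^*-\mu^*)\E_{\tth}Y\le\E_{\tth}R_n$. We conclude with $\KL(Ber(p),Ber(q))\ge p\log(1/q)-\log2$.
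\end{proof}

\begin{theo}\label{th:main}
Every specification that is met by a policy is feasible. Conversely, every feasible and regular specification is met by a policy.
\end{theo}

For the converse, we run $\pi_1,\pi_2,\dots$ in succession. Exhausting $F_\sigma$ hypotheses by closed sets is an idea of \citet{DP}, and increasing covers play a similar role in \citet{Ram}. A restart at a fixed time could double the regret at some horizons, because the exploration is paid for again. We avoid this by drawing each restart time among many widely spaced candidates. Randomizing a restart schedule is a familiar device in online algorithms \citep[see, e.g.,][]{KRT}.

\begin{proof}
Suppose that a policy meets the specification. For $\theta\in\bigcup_iF_i$, set $N_k(n)=\E_\theta[T_k(n)]$. Then \eqref{eq:cost} holds. Since rates are $o(n)$, we have $p_n\to1$. If $\tth\in F_j\cap\Alt_0(\theta)$, then $1+\E_{\tth}R_n=O(r_j(n))$, and Lemma~\ref{lem:change} gives \eqref{eq:info}.

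Conversely, consider a feasible and regular specification. Splitting each $F_i$ into countably many closed sets with the same rate changes neither the hypotheses nor the conclusion. So we may assume that the sets are closed and, repeating pairs if needed, indexed by $i\ge1$. Let $\pi_m$ and $B_m$ be given by Proposition~\ref{prop:level}.

We define integers $t_{m,0}<t_{m,1}<\dots<t_{m,m}$ for $m\ge2$. Put $t_{2,0}=0$ and $t_{m+1,0}=t_{m,m}$, and choose each $t_{m,l}$, $1\le l\le m$, so large that
\begin{equation}\label{eq:sparse}
\min_{i\le m}r_i(t_{m,l})\ge m\,(t_{m,l-1}+B_{m-1}+B_m).
\end{equation}
Let $\sigma_1=0$. For $m\ge2$, draw $\sigma_m$ uniformly in $\{t_{m,1},\dots,t_{m,m}\}$, independently of everything else. The policy runs a new copy of $\pi_m$ in rounds $\sigma_m+1,\dots,\sigma_{m+1}$.

Fix $i$ and $\theta\in F_i$. For large $n$, let $t_{m,l}$, with $l\ge1$, be the largest candidate time not exceeding $n$. As $n\to\infty$ we have $m\to\infty$. So we may assume that $i\le m-1$ and $\theta\in Z_{m-1}\subset Z_m$.

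The first $t_{m,l-1}$ rounds cost at most $t_{m,l-1}$. Since $\sigma_{m-1}\le t_{m,l-1}$ and $\sigma_{m+1}>n$, only $\pi_{m-1}$ and $\pi_m$ can be used in rounds $t_{m,l-1}+1,\dots,n$. Both are used only if $\sigma_m=t_{m,l}$, which has probability $1/m$. Given the restart times, the cost of each of these two policies up to round $n$ is at most its own expected regret at horizon $n$. Proposition~\ref{prop:level} and \eqref{eq:sparse} now give
\begin{align*}
\E_\theta R_n&\le t_{m,l-1}+B_{m-1}+B_m+\Big(1+\frac1m\Big)\Big(1+\frac1{m-1}\Big)r_i(n)\\
&\le\Big(\frac1m+\frac{m+1}{m-1}\Big)r_i(n).
\end{align*}
The factor in front of $r_i(n)$ tends to one.
\end{proof}

Regularity cannot simply be removed. Let $\theta=(\delta_{1/2},\nu)$ and $\tth=(\delta_{1/2},\tnu)$, where $\nu$ has mean less than $\frac12$, $\tnu$ has mean greater than $\frac12$, $\nu\ll\tnu$ and $\KL(\nu,\tnu)=\infty$. The specification $(\{\theta,\tth\},r)$ is feasible for every rate $r$, with $N_k=0$. Let $\beta(u)$ be the infimum of $\E_{\tth}\varphi$ over the $[0,1]$-valued functions $\varphi$ of $X_{2,1},\dots,X_{2,u}$ such that $\E_\theta\varphi\ge\frac12$. It is positive by absolute continuity. Take an integer-valued rate $r(n)=o(\sqrt n)$ so slow that $\beta(r(n)^2)\ge n^{-1/2}$ for large $n$. If $\E_\theta R_n=O(r(n))$, the event $\{T_2(n)\le r(n)^2\}$ eventually has probability at least $\frac12$ in $\theta$, hence at least $n^{-1/2}$ in $\tth$. The regret in $\tth$ is then at least of order $\sqrt n$, and the specification is not met.

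\section{Exact bounds on $\alpha$-consistent policies}\label{sec:alpha}

We first let the exponent depend on the environment. Given $a:\Theta\to[0,1]$, we call a policy \emph{$a$-consistent} if $\E_\theta R_n=o(n^q)$ for all $\theta\in\Theta$ and all $q>a(\theta)$. Define
$$\Lambda_a(\theta)=\min\Big\{\sum_{k\notin J(\theta)}\Delta_kw_k:\ w\ge0,\ \sum_{k\notin J(\theta)}w_k\KL(\nu_k,\tnu_k)\ge1-a(\tth)\ \ \forall\tth\in\Theta\cap\Alt_0(\theta)\Big\}.$$
For $a=0$, this is the program of \citet{GL}. If $\tth\in\Theta\cap\Alt_0(\theta)$, an optimal arm $k$ of $\tth$ satisfies $D_k(\theta)\le\KL(\nu_k,\tnu_k)<\infty$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma(\theta,\tth):=\sum_{k\notin J(\theta)}\frac{\KL(\nu_k,\tnu_k)}{D_k(\theta)}\ge1.
\end{equation}
So the constraints are satisfied by $w_k=1/D_k(\theta)$. They define a closed set and the gaps involved are positive, so the minimum exists. When $a$ is a constant $\alpha$, inequality \eqref{eq:Gamma} and the alternatives that modify a single arm show that $\Lambda_a=(1-\alpha)C$.

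\begin{theo}\label{th:profile}
Every $a$-consistent policy satisfies
$$\forall\theta\in\Theta,\qquad\liminf_{n\to\infty}\frac{\E_\theta R_n}{\log n}\ge\Lambda_a(\theta).$$
Moreover, let $c:\Theta\to[0,\infty]$ be such that $a(\theta)=0$ whenever $c(\theta)<\infty$. Assume that the sets $\{a<q\}$ and $\{c<q\}$ are $F_\sigma$ for all $q>0$. Then there is an $a$-consistent policy such that
$$\forall\theta\in\Theta,\qquad\limsup_{n\to\infty}\frac{\E_\theta R_n}{\log n}\le c(\theta)$$
if and only if $c\ge\Lambda_a$ on $\Theta$.
\end{theo}

Requiring $a=0$ where $c$ is finite loses nothing, since logarithmic regret has exponent zero. The $F_\sigma$ condition loses nothing either when the rewards take values in a fixed finite set. In that case $\theta\mapsto\E_\theta R_n$ is continuous for every policy. So the exponent $\limsup\log(1+\E_\theta R_n)/\log n$ and the constant $\limsup\E_\theta R_n/\log n$ of any policy satisfy the condition. For such models, the theorem settles selectivity in terms of these two quantities. If two policies have exponents $a,a'$ and constants $c,c'$, a third one does as well as both in each environment if and only if $\min(c,c')\ge\Lambda_{\min(a,a')}$.

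\begin{proof}
For the lower bound, we may assume that the lower limit is finite. Take a subsequence along which it is reached, and along which $\E_\theta[T_k(n)]/\log n$ has a limit $w_k$ for each $k\notin J(\theta)$. Along this subsequence, $p_n\to1$. For $\tth\in\Theta\cap\Alt_0(\theta)$ and $q>a(\tth)$, Lemma~\ref{lem:change} gives $\sum_kw_k\KL(\nu_k,\tnu_k)\ge1-q$. So $w$ satisfies the constraints defining $\Lambda_a(\theta)$. This proves the lower bound, and the necessity of $c\ge\Lambda_a$.

Now assume that $c\ge\Lambda_a$. Consider the specification made of the pairs $(\{a<q\},n^q)$ for rational $q\in(0,1)$, and $(\{c<q\},q\log n)$ for rational $q>0$. It is regular, because all its rates are at least logarithmic. Given $\theta$, take a minimizer $w$ for $\Lambda_a(\theta)$, and put $N_k(n)=w_k\log n$. Condition \eqref{eq:cost} is clear for the polynomial rates, and follows from $\Lambda_a\le c$ for the logarithmic ones. For \eqref{eq:info}, a pair of the first kind has $h_j(n)=(1-q)\log n$, and $1-a(\tth)>1-q$ on its set. A pair of the second kind has $h_j(n)\sim\log n$, and $a(\tth)=0$ on its set. Thus the specification is feasible, and Theorem~\ref{th:main} provides the policy.
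\end{proof}

We return to a constant exponent $\alpha\in(0,1)$. We say that a policy \emph{attains \eqref{eq:SAE} on} a set $S\subset\Theta$ if it is $\alpha$-consistent on the whole model and
$$\forall\theta\in S,\ \forall k\notin J(\theta),\qquad\lim_{n\to\infty}\frac{\E_\theta[T_k(n)]}{\log n}=\frac{1-\alpha}{D_k(\theta)}.$$
We shall need the dual formula of Honda and Takemura (see \citealp{HT}, and \citealp{GHMS}). For $\nu\in\cP$ and $\mu\in(0,1)$, it states that
\begin{equation}\label{eq:dual}
\inf\{\KL(\nu,\tnu):\tnu\in\cP\text{ has mean greater than }\mu\}=\kappa_\nu\Big(\log\frac1{1-\mu}\Big),
\end{equation}
where
$$\kappa_\nu(y)=\sup_{0\le\lambda<1}\int\log\big(1-\lambda+\lambda(1-x)e^y\big)\,d\nu(x).$$

\begin{lemm}\label{lem:C}
If $\Theta=\cP^K$, the set $\{C<q\}$ is $F_\sigma$ for every $q>0$.
\end{lemm}

\begin{proof}
We have $C=0$ on the closed set $\{\mu^*=1\}$. Its complement is the union of the finitely many sets $\{\theta:J(\theta)=J,\ \mu^*<1\}$, each of which is the intersection of an open set and a closed set. On such a set, \eqref{eq:dual} shows that $D_k$, for $k\notin J$, is a supremum of continuous functions. Hence $C$ is upper semicontinuous there, and $\{C<q\}$ is relatively open. Open sets are $F_\sigma$ in a metric space, so the result follows.
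\end{proof}

\begin{theo}\label{th:sets}
Let $\alpha\in(0,1)$ and $S\subset\Theta$. Assume either that $S$ is countable, or that $\Theta=\cP^K$ and $S$ is $F_\sigma$. There is a policy that attains \eqref{eq:SAE} on $S$ if and only if
\begin{equation}\label{eq:sep}
\forall\theta\in S,\ \forall\tth\in S\cap\Alt_0(\theta),\qquad\Gamma(\theta,\tth)\ge\frac1{1-\alpha}.
\end{equation}
\end{theo}

\begin{proof}
A policy that attains \eqref{eq:SAE} on $S$ has regret $O(\log n)$ at each point of $S$. For $\theta$ and $\tth$ as in \eqref{eq:sep}, Lemma~\ref{lem:change} then gives $(1-\alpha)\Gamma(\theta,\tth)\ge1$.

Conversely, assume \eqref{eq:sep}. Put $(a,c)=(0,(1-\alpha)C)$ on $S$, and $(a,c)=(\alpha,\infty)$ elsewhere. The $F_\sigma$ conditions of Theorem~\ref{th:profile} hold, by countability or by Lemma~\ref{lem:C}. For $\theta\in S$, the vector $w_k=(1-\alpha)/D_k(\theta)$ satisfies the constraints defining $\Lambda_a(\theta)$. This follows from \eqref{eq:sep} when $\tth\in S$, and from \eqref{eq:Gamma} otherwise. Hence $c\ge\Lambda_a$, and there is an $\alpha$-consistent policy such that
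$$\forall\theta\in S,\qquad\limsup_{n\to\infty}\sum_{k\notin J(\theta)}\Delta_k\Big(\frac{\E_\theta[T_k(n)]}{\log n}-\frac{1-\alpha}{D_k(\theta)}\Big)\le0.$$
By \eqref{eq:SAE}, each term of the sum has a nonnegative lower limit. So each term tends to zero.
\end{proof}

\begin{coro}\label{cor:tight}
Let $\alpha\in(0,1)$. For every $\theta\in\Theta$, some policy attains \eqref{eq:SAE} on $\{\theta\}$. If $D_k(\theta)<\infty$ for a suboptimal arm $k$, there is $\tth\in\Theta$ such that no policy attains \eqref{eq:SAE} on $\{\theta,\tth\}$.
\end{coro}

So the constant in \eqref{eq:SAE} cannot be improved in any environment. Moreover, unless all the $D_k$ are infinite, there is no optimal $\alpha$-consistent policy for any $\alpha\in(0,1)$. This removes the restriction $\alpha>0.2$ of \citet{SAE}.

\begin{proof}
Condition \eqref{eq:sep} is empty for a singleton. For the second claim, replace $\nu_k$ by a law $\tnu_k\in\Theta_k$ such that $\tmu_k>\mu^*$ and $\KL(\nu_k,\tnu_k)<D_k(\theta)/(1-\alpha)$.
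\end{proof}

The bound can also be attained on large sets that favour no arm. For $g\in(0,1)$, let $S_g$ be the closed set of environments whose positive gaps are all at least $g$.

\begin{prop}\label{prop:gap}
Let $\Theta=\cP^K$ and $\alpha\in(0,1)$. There is a policy that attains \eqref{eq:SAE} on $S_g$ if and only if
$$\forall x\in[0,1-g],\qquad x-x^{1/(1-\alpha)}\le g.$$
This holds whenever $g\ge\alpha(1-\alpha)^{(1-\alpha)/\alpha}$, and in particular whenever $g\ge\alpha$. For $\alpha=\frac12$, it holds if and only if $g\ge\frac14$.
\end{prop}

\begin{proof}
The function $\kappa_\nu$ is a supremum of convex functions, and $\kappa_\nu(0)=0$. So $\kappa_\nu(y)/y$ is nondecreasing for $y>0$.

Let $\theta\in S_g$ and $\tth\in S_g\cap\Alt_0(\theta)$, and let $k$ be optimal in $\tth$. This arm is suboptimal in $\theta$, so $\mu^*\ge g$. We also have $\mu^*+g\le\tmu_k<1$, where the last inequality holds because $\KL(\nu_k,\delta_1)=\infty$. Thus $x=1-\mu^*$ lies in $(g,1-g]$. For $\mu\in(\mu^*,\mu^*+g)$, formula \eqref{eq:dual} gives
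$$\KL(\nu_k,\tnu_k)\ge\kappa_{\nu_k}\Big(\log\frac1{1-\mu}\Big)\ge D_k(\theta)\,\frac{\log(1-\mu)}{\log x}.$$
Letting $\mu$ tend to $\mu^*+g$, we get
$$\Gamma(\theta,\tth)\ge\frac{\log(x-g)}{\log x}.$$
For every $x\in(g,1-g]$, this is an equality when $\theta=(\delta_{1-x},\delta_0,\dots,\delta_0)$ and $\tth$ is obtained by replacing the second law with $Ber(1-x+g)$. Both environments belong to $S_g$. Hence \eqref{eq:sep} holds for $S_g$ if and only if $x-g\le x^{1/(1-\alpha)}$ for all $x\in(g,1-g]$. This inequality is trivial for $x\le g$, which proves the criterion.

Finally, the maximum of $x-x^{1/(1-\alpha)}$ over $[0,1]$ is $\alpha(1-\alpha)^{(1-\alpha)/\alpha}$. For $\alpha=\frac12$, it equals $\frac14$ and is reached at $x=\frac12$, which lies in $[0,1-g]$ when $g<\frac14$.
\end{proof}

\section{Hannan consistency and other rates}\label{sec:hannan}

\citet{SAE} exhibited a Hannan consistent policy whose regret is $O(\log\log n)$ in two-armed environments made of Dirac measures. Theorem~\ref{th:main} gives the exact amount of exploration that a Hannan guarantee requires, for arbitrary reward distributions. In this section $\Theta=\cP^K$. Given a rate $r$, let $\Pi_r$ be the class of policies such that $\E_\theta R_n=O(r(n))$ for every $\theta\in\Theta$.

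\begin{theo}\label{th:hannan}
Let $r$ be a rate such that $r(n)/\log n\to\infty$ and $h(n)=\log(n/r(n))$ is eventually nondecreasing. Every policy in $\Pi_r$ satisfies
\begin{equation}\label{eq:hannan}
\forall\theta\in\Theta,\ \forall k\notin J(\theta),\qquad\liminf_{n\to\infty}\frac{\E_\theta[T_k(n)]}{h(n)}\ge\frac1{D_k(\theta)}.
\end{equation}
This bound is exact in the following two senses.
\begin{itemize}
\item[(i)] For each arm $j$, there is a policy in $\Pi_r$ such that $\E_\theta[T_k(n)]/h(n)\to1/D_k(\theta)$ for all environments $\theta$ in which $j$ is optimal, and all $k\notin J(\theta)$.
\item[(ii)] There is a policy in $\Pi_r$ for which \eqref{eq:hannan} is an equality for all $\theta\in\Theta$ and all $k\notin J(\theta)$.
\end{itemize}
\end{theo}

With $r(n)=n^\alpha$, part (ii) gives one $\alpha$-consistent policy for which \eqref{eq:SAE} is always an equality. This is compatible with Corollary~\ref{cor:tight}, because the horizons along which the lower limit is reached depend on the environment. With $r(n)=n/(\log n)^\beta$, $\beta>0$, the exact bound is $\beta\log\log n/D_k(\theta)$. By taking $r$ closer to linear, one makes the bound grow as slowly as desired.

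\begin{proof}
For \eqref{eq:hannan}, apply Lemma~\ref{lem:change} to the alternatives that modify only arm $k$. We have $p_n\to1$ and $1+\E_{\tth}R_n=O(r(n))$, so the lower limit is at least $1/\KL(\nu_k,\tnu_k)$. We then optimize over $\tnu_k$.

For (i), let $S$ be the closed set of environments in which $j$ is optimal. If $\theta\in S$, arm $j$ is suboptimal throughout $\Alt(\theta)$, so
\begin{equation}\label{eq:disjoint}
S\cap\Alt(\theta)=\emptyset.
\end{equation}
Consider the specification made of $(\Theta,r)$ and of the pairs $(S\cap\{C<q\},qh)$ for rational $q>0$. Its sets are $F_\sigma$ by Lemma~\ref{lem:C}.

This specification is regular. Indeed, let $\theta\in F_i$ and $\tth\in F_{i'}\cap\Alt(\theta)$. If $r_i=r$, then $h_{i'}(n)\le\log n=o(r_i(n))$ for large $n$. Otherwise $r_i=qh$ and $\theta\in S$. Then \eqref{eq:disjoint} forces $(F_{i'},r_{i'})=(\Theta,r)$, so that $h_{i'}=h=O(r_i)$.

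It is also feasible. For $\theta\notin S$, take $N_k(n)=\log n/D_k(\theta)$. The cost is $o(r(n))$, and \eqref{eq:info} follows from \eqref{eq:Gamma}. For $\theta\in S$, take $N_k(n)=h(n)/D_k(\theta)$ for large $n$. The cost is $C(\theta)h(n)$, which satisfies \eqref{eq:cost} for every pair whose set contains $\theta$. By \eqref{eq:disjoint}, condition \eqref{eq:info} concerns only the pair $(\Theta,r)$, and again follows from \eqref{eq:Gamma}.

Theorem~\ref{th:main} gives a policy $\pi^j\in\Pi_r$ with $\limsup\E_\theta R_n/h(n)\le C(\theta)$ on $S$. Together with \eqref{eq:hannan}, this yields the limit for each arm, as in the proof of Theorem~\ref{th:sets}.

For (ii), choose integers $0=n_0<n_1<\dots$ with $h(n_l)\ge l\,n_{l-1}$. In rounds $n_{l-1}+1,\dots,n_l$, run a new copy of $\pi^j$, where $j\equiv l\pmod K$. If $n_{l-1}<n\le n_l$ and $l$ is large, the expected regret at time $n$ is at most
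$$n_{l-2}+2\max_j\E_\theta R_n(\pi^j)\le h(n)+O(r(n))=O(r(n)).$$
So this policy belongs to $\Pi_r$. Now fix $\theta$, an optimal arm $j$ and a suboptimal arm $k$. As $l\to\infty$ with $l\equiv j\pmod K$, part (i) gives
$$\E_\theta[T_k(n_l)]\le n_{l-1}+\Big(\frac1{D_k(\theta)}+o(1)\Big)h(n_l)=\Big(\frac1{D_k(\theta)}+o(1)\Big)h(n_l).$$
Hence \eqref{eq:hannan} is an equality.
\end{proof}

\end{document}
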